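# Realization, Observability and Identifiability of Lexicographically Smooth Systems via Sensitivity Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic sensitivity rank condition (L-SERC) is a test for nonsmooth systems that can return both false positives and false negatives. We show that, when the input may be varied, lexicographic rank measures exactly how many states a system needs. We assume lexicographically smooth (L-smooth) data, complete flows, piecewise constant inputs and no direct feedthrough. (i) An L-smooth input-output map, defined for signed durations as in Jakubczyk's smooth theory, is realized by L-smooth flows on a finite-dimensional manifold if and only if its lexicographic Hankel rank is finite. This rank is the least possible dimension, and the canonical realization is unique. (ii) For a controllable system, the largest L-SERC rank over all inputs is the same at every state and in every probing direction. It equals the codimension of every class of indistinguishable states. (iii) Two reachable and observable models have the same input-output behavior if and only if an L-smooth change of state variables relates them. In this class no finite set of output samples need provide local coordinates, so we construct coordinates from averaged outputs. The results are applied to a Stommel-box climate model with bounded exchange flow.

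## I. Introduction

Observability and identifiability ask how much of a model can be recovered from its inputs and outputs. Consider the model

$$\dot x(t)=f(x(t),u(t),\theta),\qquad x(0)=f_0(\theta),\qquad y(t)=h(x(t),\theta),\tag{1}$$

with state $x$ in an open set $D_x\subseteq\mathbb R^n$, input $u\in U$, parameter $\theta$ and output $y\in\mathbb R^{n_y}$.

For smooth models, realization theory describes what can be recovered. Following Kalman's linear theory [2], Hermann and Krener [3] related observability to a rank, and Sussmann [4] proved existence and uniqueness of minimal realizations for analytic systems and for symmetric smooth systems. Jakubczyk [5] showed that a smooth input-output map, extended to negative durations, has a finite-dimensional realization exactly when its rank is finite. Uniqueness of minimal realizations underlies the similarity transformation approach to global identifiability [6]. See [7] for recent work in the analytic setting.

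Models containing absolute values, maxima or norms fall outside this theory. Observability has been characterized for particular nonsmooth classes, such as conewise linear systems [12] and strongly regular differential variational systems [13]. There is a realization theory for linear switched systems [14], and there are Frobenius theorems for involutive Lipschitz vector fields [15]. For the broad class of L-smooth functions [8], [9], Stechlinski, Eisa and Abdelfattah [1] introduced the L-SERC test, later extended to differential-algebraic equations [11]. The test is aimed at *partial* identifiability, along a probing direction. Its authors observe that full rank can coexist with unidentifiability, and deficient rank with identifiability, and they ask for a negative test. It has thus remained unclear what lexicographic rank says about a system as a whole.

The smooth proofs use finitely many output functions as coordinates and then invoke the constant rank theorem. This route is closed here. There is a controllable and observable L-smooth system for which every finite collection of output samples is locally constant on a dense open set (Example III.7). A rank bound does not by itself limit the size of an image either, since a $C^1$ map of rank at most one can send a cube onto a square [16].

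We prove that the main conclusions of the smooth theory nevertheless hold for L-smooth systems with complete flows and piecewise constant inputs.

- **Realization (Theorem III.4).** An L-smooth input-output map on signed inputs is realized by L-smooth flows if and only if its lexicographic Hankel rank is finite. That rank is the dimension of its unique canonical realization. No state space is given in advance.
- **Observability (Theorems IV.1 and IV.4).** For a controllable system, the L-SERC test taken over all inputs, at one state and in one direction, decides local observability at every state. If the system has the form (1), then near each point of an open dense set it splits into observable and unobservable equations with L-smooth right-hand sides.
- **Identifiability (Theorem IV.5).** Reachable and observable models are indistinguishable exactly when they are related by an L-smooth state transformation. Differentiable transformations do not suffice.

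We know of no earlier realization theorem for a general class of nondifferentiable input-output maps. The signed inputs, the definition of rank and the underlying set of the canonical realization follow [5]. The new work lies in making that set a manifold and in controlling the maps into it.

Section II collects the calculus that we need. Section III presents the realization theorem and Section IV derives the tests. Section V treats the climate model and Section VI concludes. The construction of coordinates is given in the Appendix.

## II. Rank and Inversion for L-Smooth Functions

Let $F$ be Lipschitz near $x\in\mathbb R^n$ and directionally differentiable at $x$. The rescalings $v\mapsto (F(x+\epsilon v)-F(x))/\epsilon$ converge locally uniformly to $F'(x;\cdot)$ as $\epsilon\downarrow0$. This gives the first-order approximation [17], [1]

$$F(x+v)=F(x)+F'(x;v)+o(|v|).\tag{2}$$

The function $F$ is *L-smooth at* $x$ [8] if, for every matrix $M=[m_1\ \cdots\ m_k]$, all the maps

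$$F^{(0)}=F'(x;\cdot),\qquad F^{(j)}=[F^{(j-1)}]'(m_j;\cdot)\quad(1\le j\le k)$$

exist. Equivalently, $F'(x;\cdot)$ exists and is L-smooth at every point. If $M$ has full row rank, then $F^{(k)}$ is linear, and its matrix is the *L-derivative* $J_LF(x;M)$. We use four elementary facts.

- **(L1)** Compositions of L-smooth maps are L-smooth, and their directional derivatives compose [8], [9].
- **(L2)** At a point of differentiability, every L-derivative equals the Jacobian $JF(x)$.
- **(L3)** Let $F$ be a bi-Lipschitz homeomorphism between open subsets of $\mathbb R^n$ that is L-smooth at $x$. Then each $F^{(j)}$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $F^{-1}$ is L-smooth at $F(x)$. In particular $D=J_LF(x;M)$ is invertible, and for L-smooth $G$,
$$J_L(G\circ F)(x;M)=J_LG(F(x);DM)\,D.\tag{3}$$
- **(L4)** The integral of a measurable, uniformly bounded and uniformly Lipschitz family of L-smooth maps against an integrable weight is L-smooth. Its directional derivatives are computed under the integral sign.

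For (L3), the limit of the rescalings keeps their bi-Lipschitz bounds and is onto by invariance of domain. The rescalings of $F^{-1}$ converge to its inverse, and this argument can be iterated. Formula (3) is the chain rule of [8], [9]. Fact (L4) follows by repeated dominated convergence.

We also use Rademacher's theorem and the area, coarea, degree and Stokes formulas for Lipschitz maps [18]. Finally, if maps with locally bounded Lipschitz constants converge locally uniformly, then the minors of their Jacobians converge locally in the weak* sense [19].

For a locally Lipschitz map $F$ on an open set, let $\operatorname{rk}F$ be the largest rank that $JF$ attains on a set of positive measure.

**Lemma II.1.** *(a) If $F$ and $H$ are locally Lipschitz, then $\operatorname{rk}(F\circ H)\le\operatorname{rk}F$. (b) If $F$ is L-smooth, then $\operatorname{rk}F$ is the largest rank of an L-derivative of $F$.*

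**Proof.** By convergence of minors, an upper bound on $\operatorname{rk}$ passes to locally uniform limits with locally bounded Lipschitz constants.

For (a), work locally. By Fubini's theorem, for almost every small $v$ and almost every $s$, the Jacobian $JF(H(s)+v)$ exists and has rank at most $\operatorname{rk}F$. For such $v$ we have $\operatorname{rk}F(H(\cdot)+v)\le\operatorname{rk}F$. Let $v\to0$.

For (b), each $F^{(j)}$ is a limit of rescalings of its predecessor, so $\operatorname{rk}F^{(k)}\le\operatorname{rk}F$. The reverse inequality follows from (L2). ∎

**Lemma II.2.** *Let $F$ map a neighborhood of $0\in\mathbb R^r$ into $\mathbb R^r$. Suppose that $F$ is L-smooth at $0$ and that $F'(0;\cdot)$ is bi-Lipschitz.*

*(a) There is $C$ such that every $w$ near $F(0)$ equals $F(s)$ for some $s$ with $|s|\le C|w-F(0)|$.*

*(b) If $G$ is Lipschitz near $F(0)$ and $G\circ F$ is L-smooth at $0$, then $G$ is L-smooth at $F(0)$.*

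**Proof.** The map $\Lambda=F'(0;\cdot)$ has open and closed image, so it is onto. By (2), $F(\Lambda^{-1}v)=F(0)+v+o(|v|)$. For $w$ near $F(0)$, the map $v\mapsto v+w-F(\Lambda^{-1}v)$ therefore sends the closed ball of radius $2|w-F(0)|$ about $0$ into itself. Brouwer's theorem gives (a).

The same expansion and the Lipschitz property of $G$ give $G'(F(0);\cdot)=(G\circ F)'(0;\cdot)\circ\Lambda^{-1}$. This map is L-smooth everywhere by (L1) and (L3), which proves (b). ∎

Recall that $F$ is *strictly differentiable* at $x$ if, for some linear map $J$, the Lipschitz constant of $F-J$ on a ball about $x$ tends to zero with the radius. The next lemma is a familiar consequence of Baire's theorem.

**Lemma II.3.** *An L-smooth map is strictly differentiable on a dense set.*

**Proof.** Let $J(x)$ be the matrix whose columns are the directional derivatives of $F$ at $x$ along the standard basis vectors. It is a pointwise limit of continuous functions of $x$, so its points of continuity are dense. It also equals $JF$ almost everywhere. Near a point of continuity $x$, the Jacobian of $F-J(x)$ is therefore essentially bounded by an arbitrarily small constant. ∎

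## III. A Nonsmooth Sensitivity Rank Condition for Realizability

Let $U$ be an open subset of $\mathbb R^{n_u}$, or a finite or countable set. A *word* is a string $a=(t_1,u_1)\cdots(t_N,u_N)$ with $t_i\in\mathbb R$ and $u_i\in U$. The words of length $N$ form $A_N=(\mathbb R\times U)^N$, which is an open subset of a Euclidean space or a countable disjoint union of copies of $\mathbb R^N$.

Let $A$ be the disjoint union of the $A_N$, $N\ge0$. The words with all $t_i\ge0$ form the set $A^+$ of *inputs*: the value $u_1$ is applied for time $t_1$, then $u_2$ for time $t_2$, and so on. We write $ab$ for concatenation and set $a^{-1}=(-t_N,u_N)\cdots(-t_1,u_1)$.

An *L-smooth manifold* is a Hausdorff, second countable manifold with an atlas whose transition maps are L-smooth. An *L-diffeomorphism* is an L-smooth bijection with L-smooth inverse. Derivatives, ranks and local distances are computed in charts.

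**Definition III.1.** An *L-smooth system* $\Sigma=(X,\phi,h,x_0)$ consists of an L-smooth manifold $X$, an initial state $x_0\in X$, an L-smooth output $h:X\to\mathbb R^{n_y}$, and an L-smooth map $\phi:\mathbb R\times U\times X\to X$ satisfying the flow identities

$$\phi(0,u,x)=x,\qquad \phi(t+t',u,x)=\phi(t',u,\phi(t,u,x)).$$

We write $xa$ for the state reached from $x$ by applying the letters of $a$ in order. Thus $x(ab)=(xa)b$, and $x\mapsto xa$ is an L-diffeomorphism with inverse $x\mapsto xa^{-1}$.

**Assumption III.2.** Whenever (1) is considered, $f(\cdot,\cdot,\theta)$ and $h(\cdot,\theta)$ are L-smooth, and the solutions for constant inputs exist for all real times.

Under this assumption, (1) defines an L-smooth system for each $\theta$. Indeed, $\phi(t,u,x)$ is the value at time one of the solution of $\dot z=tf(z,u,\theta)$, $z(0)=x$. Solutions of L-smooth equations depend L-smoothly on their initial values and parameters [10, Theorem 4.2].

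States $x$ and $x'$ are *indistinguishable* if $h(xb)=h(x'b)$ for all $b\in A^+$. A system is called

- *transitive* if $x_0A=X$, *reachable* if $x_0A^+=X$, and *controllable* if $xA^+=X$ for every $x$;
- *observable* if no two distinct states are indistinguishable;
- *canonical* if it is transitive and the functions $x\mapsto h(xb)$, $b\in A$, separate points.

**Definition III.3.** A *response* is a map $R:A\to\mathbb R^{n_y}$ that is L-smooth on each $A_N$ and is unchanged when a letter $(0,u)$ is deleted or adjacent letters $(t,u)(t',u)$ are merged into $(t+t',u)$. Its *lexicographic Hankel rank* is the supremum of the ranks of the L-derivatives of

$$A_N\ni a\longmapsto\big(R(ab_1),\dots,R(ab_m)\big),\tag{4}$$

over all $N$, $m$ and $b_1,\dots,b_m\in A$. A system *realizes* $R$ if $R(a)=h(x_0a)$ for all $a\in A$.

The L-derivatives of (4) are sensitivity matrices of future outputs with respect to past inputs. Their definition involves no state variables.

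**Theorem III.4.** *A response $R$ is realized by an L-smooth system if and only if its lexicographic Hankel rank $r$ is finite. In that case:*

*(a) $R$ has a canonical realization $\Sigma_R=(X_R,\phi_R,h_R,x_R)$ of dimension $r$, and no L-smooth realization has smaller dimension.*

*(b) For every transitive realization $\Sigma$, of dimension $n$, the rule $\Pi(x_0a)=x_Ra$ defines an L-smooth surjection $\Pi:X\to X_R$ with $\Pi(xa)=\Pi(x)a$ and $h=h_R\circ\Pi$. Near every point, $\Pi$ is the projection $\mathbb R^r\times\mathbb R^{n-r}\to\mathbb R^r$ in suitable charts.*

*(c) If $\Sigma$ is canonical, then $\Pi$ is an L-diffeomorphism.*

The main step is the following construction, which starts from a set with no topology or metric.

**Proposition III.5.** *Let words act transitively on a set $X$, subject to the flow identities. Let $\mathcal O$ be a family of real functions on $X$ such that:*

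1. *$\mathcal O$ separates points, and it contains $x\mapsto\psi(xb)$ for all $\psi\in\mathcal O$ and $b\in A$;*
2. *$a\mapsto\psi(xa)$ is L-smooth on each $A_N$, for all $\psi\in\mathcal O$ and $x\in X$;*
3. *the supremum $r$ of $\operatorname{rk}[A_N\ni a\mapsto Z(xa)]$, over all $N$, all $x\in X$ and all finite tuples $Z$ from $\mathcal O$, is finite.*

*Then $X$ has the structure of an $r$-dimensional L-smooth manifold for which the action and all members of $\mathcal O$ are L-smooth.*

**Proof.** See the Appendix. ∎

Its first consequence is that a map which respects the dynamics needs no regularity assumption.

**Lemma III.6.** *Let $\Sigma$ be a transitive L-smooth system of dimension $n$.*

*(a) For each $x\in X$ there is a word $c(s)$, depending affinely on small $s\in\mathbb R^n$, such that $c(0)$ acts as the identity in every system and $s\mapsto xc(s)$ has a bi-Lipschitz directional derivative at $0$.*

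*(b) Let $\Psi$ map $X$ into the state space of another L-smooth system, with $\Psi(xa)=\Psi(x)a$ for all $x$ and $a$. Then $\Psi$ is L-smooth.*

**Proof.** (a) Apply Proposition III.5 with $\mathcal O$ the family of all L-smooth functions on $X$. By Lemma II.1, its rank $k$ is at most $n$. We obtain a second manifold structure $X'$, of dimension $k$, on the same set. Cutoff functions, and coordinates multiplied by cutoff functions, belong to $\mathcal O$. Hence the identity $X'\to X$ is locally Lipschitz, and $X$ is a countable union of Lipschitz images of $k$-dimensional balls. This forces $k=n$.

Some map $a\mapsto Z(x'a)$ therefore has rank $n$ on a set of positive measure. Choose a point of this set at which $a\mapsto x'a$ is also differentiable. Since $Z$ is locally Lipschitz, the kernel of the latter derivative lies in the kernel of the former. So $a\mapsto x'a$ has rank $n$ there. Take an affine slice $a(s)$ through this point on which the derivative at $s=0$ is invertible, and a word $g$ with $x'a(0)g=x$. By (L3), the word $c(s)=g^{-1}a(0)^{-1}a(s)g$ has the required properties.

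(b) Fix $x$, take $c$ from (a), and let $x_1,x_2$ be near $x$. By Lemma II.2(a), $x_1=xc(\sigma)$ with $\sigma$ small. The state $x_2c(\sigma)^{-1}$ lies within $C|x_1-x_2|$ of $x$, so it equals $xc(s)$ with $|s|\le C'|x_1-x_2|$. Consequently

$$\Psi(x_1)=\Psi(x)c(0)c(\sigma),\qquad \Psi(x_2)=\Psi(x)c(s)c(\sigma),$$

and $\Psi$ is Lipschitz near $x$. The map $s\mapsto\Psi(xc(s))=\Psi(x)c(s)$ is L-smooth, so Lemma II.2(b) shows that $\Psi$ is L-smooth at $x$. ∎

**Proof of Theorem III.4.** If $R$ has a realization of dimension $n$, then (4) factors through $a\mapsto x_0a$. Lemma II.1 gives $r\le n$.

Suppose that $r<\infty$. Identify words $a$ and $a'$ when $R(ab)=R(a'b)$ for all $b\in A$, and let $X_R$ be the set of classes. Set $[a]b=[ab]$ and $h_R([a])=R(a)$, and let $x_R$ be the class of the empty word. The action is well defined and transitive, and it satisfies the flow identities. By Lemma II.1, the functions $[a]\mapsto R_i(ab)$ satisfy the hypotheses of Proposition III.5 with rank $r$. This proves (a).

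In (b), $\Pi$ is well defined because $x_0a=x_0a'$ implies $[a]=[a']$. It is onto and respects words and outputs, so it is L-smooth by Lemma III.6(b). Let $x$ be any point at which $\Pi$ is strictly differentiable, as provided by Lemma II.3. Apply Lemma III.6(a) to $\Sigma_R$ at $\Pi(x)$. Differentiating $\Pi(xc(s))=\Pi(x)c(s)$ at $s=0$ shows that $J\Pi(x)$ is onto.

Order the coordinates of $X$ as $(z,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$ so that $\partial_z\Pi(x)$ is invertible. Near $x$, the map $(\Pi,\eta)$ is a small Lipschitz perturbation of an invertible linear map. It is therefore bi-Lipschitz onto an open set, and by (L3) it is a chart. In this chart $\Pi$ is a projection. Translating the charts of $X$ and $X_R$ by a word $a$ gives the same conclusion at $xa$, hence at every point.

If $\Sigma$ is canonical, then $\Pi$ is injective, and Lemma III.6(b) applies to $\Pi^{-1}$. This proves (c). ∎

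**Example III.7.** Fix a nowhere dense compact set of positive measure in $\mathbb R$. Let $E$ be an $F_\sigma$ subset of full measure in its set of density points. Zahorski [20] constructs a bounded, approximately continuous function that is positive on $E$ and zero elsewhere. Its primitive $h$ is Lipschitz and everywhere differentiable, hence L-smooth. It is nondecreasing, nonconstant, and locally constant on a dense open set.

The system $\dot x=u$, $y=h(x)$ is controllable, and it is observable because $h$ is not periodic. Yet each finite tuple of output samples $x\mapsto(h(x+\tau_1),\dots,h(x+\tau_m))$ is locally constant on a dense open set, so it is injective on no interval. In contrast, $\int_{-L}^{L}h(x+\tau)\,d\tau$ is a coordinate near any given point once $L$ is large. The Appendix uses averages of this kind in general.

## IV. Exact Tests for Observability and Identifiability

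Fix a state $x$ and a full row rank matrix $M$ in a chart at $x$. For a word $b$, write $h_b(x)=h(xb)$. If an input is sampled at the ends of its initial segments $b_1,\dots,b_m$, its *L-SERC matrix* is

$$\Upsilon=\begin{bmatrix}J_Lh_{b_1}(x;M)\\ \vdots\\ J_Lh_{b_m}(x;M)\end{bmatrix}.\tag{5}$$

For $M=[d\ \ I]$, this is the observability matrix of [1] in the probing direction $d$.

**Theorem IV.1.** *Let $\Sigma$ be a controllable L-smooth system of dimension $n$, and let $r$ be the lexicographic Hankel rank of its response.*

*(a) For every $x$ and $M$, the largest rank of (5) over all inputs and sampling times is $r$. It is attained by one input with at most $r$ sampling times.*

*(b) Every state has a chart $(\xi,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$ in whose domain two states are indistinguishable if and only if they have the same $\xi$. Moreover, there are a constant $C$ and a compact set $K\subset A^+$ such that, on this domain,*

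$$|\xi(x_1)-\xi(x_2)|\le C\max_{b\in K}|h(x_1b)-h(x_2b)|.\tag{6}$$

**Proof.** (a) Let $\Omega(x,M)$ be the span of the rows of all $J_Lh_b(x;M)$ with $b\in A^+$, and let $r^+$ be its largest dimension over all $x$ and $M$. By Lemma II.1(b), some tuple $Y$ of $r^+$ components of these functions $h_b$ is differentiable with rank $r^+$ at some point $p$.

Write $D_b$ for the L-derivative of $x\mapsto xb$ at $(x;M)$. It is invertible by (L3). Given $x$, choose $b\in A^+$ with $xb=p$. By (3) and (L2), the L-derivative of $x\mapsto Y(xb)$ is $JY(p)D_b$. Hence $\dim\Omega(x,M)=r^+$ for all $x$ and $M$.

For every $b\in A^+$, (3) gives $\Omega(xb,D_bM)D_b\subseteq\Omega(x,M)$. The dimensions agree, so

$$\Omega(xb,D_bM)\,D_b=\Omega(x,M).\tag{7}$$

By (3), the words for which (7) holds at all $(x,M)$ are closed under concatenation and inversion. Thus (7) holds for every $b\in A$. In particular, the rows of $J_Lh_b(x;M)$ lie in $\Omega(x,M)$ even when $b$ has negative durations. Lemma II.1 now bounds the rank of (4) by $r^+$, so $r\le r^+$. Conversely, all $h_b$ factor through $X_R$, so $r^+\le r$.

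Finally, suppose that the rows sampled along an input $a$ span a proper subspace of $\Omega(x,M)$. By (7), some continuation $ab$ with $b\in A^+$ has a row outside that subspace. Sampling at its end increases the rank. Starting with no samples, at most $r$ such steps are needed.

(b) The system $\Sigma_R$ is controllable and has dimension $r$. By the proof of (a), there are a tuple $Y$ of output samples on $X_R$, taken along inputs, and a point $p$ at which $JY(p)$ exists and is invertible. Hence $|q-p|\le C|Y(q)-Y(p)|$ for $q$ near $p$.

Controllability gives $X_R=\{pb^{-1}:b\in A^+\}$, and $A^+$ is a countable union of compact sets. By Baire's theorem, there is a compact $K_0\subset A^+$ such that $\{pb^{-1}:b\in K_0\}$ has an interior point $w$.

Given $q_1,q_2$ near $w$, choose $b\in K_0$ with $q_1b=p$. By compactness of $K_0$, the state $q_2b$ is near $p$, and the relevant maps $q\mapsto qb^{-1}$ have a common Lipschitz constant near $p$. Thus

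$$|q_1-q_2|\le C'|q_2b-p|\le C''|Y(q_2b)-Y(q_1b)|.$$

Any other point of $X_R$ is sent to $w$ by a fixed input, which acts as a locally bi-Lipschitz map. An estimate of the same form therefore holds near every point of $X_R$. In the charts of Theorem III.4(b), it becomes (6). States with the same $\xi$ have the same image under $\Pi$, so they are indistinguishable. ∎

**Corollary IV.2.** *For a controllable L-smooth system of dimension $n$, the following are equivalent:*

1. *Some L-SERC matrix, at some state and in some direction, has rank $n$.*
2. *At every state and in every direction, some L-SERC matrix has rank $n$.*
3. *Some state is isolated in its class of indistinguishable states.*
4. *Every state has a neighborhood in which any two distinct states are distinguishable.*

*If they fail, every class of indistinguishable states is an L-smooth submanifold of the same dimension $n-r>0$.*

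**Proof.** By Theorem IV.1, each statement is equivalent to $r=n$. The last assertion follows from part (b) of that theorem. ∎

**Remark IV.3.**

- Controllability cannot be dropped. With $\dot x=0$, the output $y=|x|$ satisfies statement 2 but not statement 4, and $y=x^3$ satisfies statement 4 but not statement 2. These are the two kinds of failure described in [1]. Both disappear when $\dot x=u$.
- Statement 4 allows the input to depend on the pair of states. One input suffices near each state if sampled outputs are strictly differentiable almost everywhere. Indeed, by Theorem IV.1(a) and Lemma II.1, the samples along one input then have a strict derivative of rank $n$ at some state $p$. They are injective near $p$, and one first steers the given state to $p$. The extra hypothesis holds for Lipschitz, path differentiable $f$ and $h$, including semialgebraic ones [21].

Trajectories of an L-smooth system have right derivatives in every chart, but the resulting velocity field may be discontinuous. The next result shows that, on an open dense set, the reduction of (1) can be carried out within the original class of equations. We fix $\theta$ and omit it.

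**Theorem IV.4.** *Let (1) satisfy Assumption III.2 and be transitive, with lexicographic Hankel rank $r$. Every point of an open dense subset of $D_x$ has a chart $(\xi,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$ in which (1) reads*

$$\dot\xi=F_1(\xi,u),\qquad\dot\eta=F_2(\xi,\eta,u),\qquad y=H(\xi),\tag{8}$$

*with $F_1$, $F_2$ and $H$ L-smooth. Here $\xi$ is a chart of $X_R$ composed with $\Pi$, so (6) holds locally if the system is controllable.*

**Proof.** If $r=0$ or $r=n$, the original coordinates will do. Otherwise, let $x^*=(z^*,\eta^*)$ be a point of strict differentiability of $\Pi$. Such points are dense, so it suffices to construct the chart near $x^*$.

As in the proof of Theorem III.4, $(\zeta,\eta)=(\Pi,\eta)$ is a chart near $x^*$. Write its inverse as $(\varphi(\zeta,\eta),\eta)$. The map $\varphi$ is L-smooth, and at the base point it is strictly differentiable with $\partial_\zeta\varphi$ invertible. Let $\beta$ be a smooth probability density supported close to $\eta^*$, and set

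$$\xi=\Xi(\zeta)=\int\beta(\eta)\varphi(\zeta,\eta)\,d\eta.$$

Then $\Xi$ is L-smooth by (L4), and it is a small Lipschitz perturbation of an invertible linear map. Thus $(\xi,\eta)$ is a chart.

Split $f=(f_1,f_2)$ according to $(z,\eta)$, and put $\tilde f_i(\zeta,u,\eta)=f_i(\varphi(\zeta,\eta),\eta,u)$. The equations $\dot\eta=\tilde f_2$ and $y=h_R(\zeta)$ already have the required form.

Let $\zeta(t)$ be a trajectory of $\Sigma_R$ with constant input $u$, and let $\psi(t,\eta)=\varphi(\zeta(t),\eta)$. The flow of (1) carries the graphs of the functions $\psi(t,\cdot)$ into one another. Hence $\partial_t\psi+(\partial_\eta\psi)\tilde f_2=\tilde f_1$ wherever the Lipschitz function $\psi$ is differentiable. Integration gives $\dot\xi=G(\zeta,u)$ for almost every $t$, where

$$G(\zeta,u)=\int\beta\,\big[\tilde f_1-(\partial_\eta\varphi)\tilde f_2\big]\,d\eta.$$

It remains to show that $G$ is L-smooth, although $\partial_\eta\varphi$ is merely bounded. Let $\Delta$ denote the increment from $w_0=(\zeta_0,u_0)$ to $w=(\zeta,u)$. Integrating by parts in the term containing $\partial_\eta\Delta\varphi$ gives

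$$\Delta G=\int\beta\,\Delta\tilde f_1-\int\beta\,\partial_\eta\varphi(\zeta,\cdot)\,\Delta\tilde f_2+\int\Delta\varphi\;\operatorname{div}_\eta\!\big(\beta\tilde f_2(w_0,\cdot)\big).\tag{9}$$

Each term is $O(|w-w_0|)$, locally uniformly, so $G$ is locally Lipschitz.

Now set $w=w_0+\epsilon v$, divide (9) by $\epsilon$, and let $\epsilon\downarrow0$. The difference quotients in the integrands converge pointwise and boundedly, hence in $L^1$. Also $\partial_\eta\varphi(\zeta,\cdot)\to\partial_\eta\varphi(\zeta_0,\cdot)$ in the weak* sense. So $G'(w_0;v)$ exists, and it is an integral of the directional derivatives of $\tilde f_1$, $\tilde f_2$ and $\varphi$ against bounded weights independent of $v$. By (L4), it is L-smooth in $v$. Thus $G$ is L-smooth, and we take $F_1(\xi,u)=G(\Xi^{-1}(\xi),u)$. ∎

Constant parameters cannot be steered, so Corollary IV.2 does not apply to them. They are handled by the following nonsmooth version of the similarity transformation criterion [4], [6]. It involves only inputs in $A^+$.

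**Theorem IV.5.** *Let (1) satisfy Assumption III.2, and let it be reachable and observable at the parameter values $\theta$ and $\tilde\theta$. These values give the same output for every piecewise constant input if and only if there is an L-diffeomorphism $\Psi$ of $D_x$ such that, for all $x$ and $u$,*

$$\begin{gathered}\Psi(f_0(\theta))=f_0(\tilde\theta),\qquad h(\Psi(x),\tilde\theta)=h(x,\theta),\\ \Psi'(x;f(x,u,\theta))=f(\Psi(x),u,\tilde\theta).\end{gathered}\tag{10}$$

*Such a map is unique. Hence, within a family of reachable and observable models, $\theta$ is globally identifiable exactly when (10) has no such solution with $\tilde\theta\ne\theta$.*

**Proof.** Write $x_0$ and $\tilde x_0$ for the initial states, and suppose that the outputs agree. Define $\Psi(x_0a)=\tilde x_0a$ for $a\in A^+$. Observability of the two systems makes $\Psi$ well defined and injective. Reachability makes it everywhere defined and onto. It preserves outputs and commutes with inputs, so it commutes with their inverses and with all words. By Lemma III.6(b), $\Psi$ and $\Psi^{-1}$ are L-smooth. Differentiating along a trajectory gives the last identity in (10).

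Conversely, assume (10), and let $x(t)$ solve the first system. The curve $\Psi(x(t))$ is locally Lipschitz, and its right derivative satisfies the second equation. It is therefore the solution of the second system, and the outputs agree. This also shows that $\Psi(x_0a)=\tilde x_0a$ for $a\in A^+$, which gives uniqueness. ∎

**Example IV.6.** Let $\chi$ be smooth, positive on $(-\infty,0)$ and zero elsewhere, and put $\alpha(s)=\chi(-s)$. With $u\in\mathbb R^2$ and $x(0)=0$, consider

$$\dot x_1=u_1,\qquad \dot x_2=\chi(x_1)u_2+\theta\alpha'(x_1)\max(x_2,0)\,u_1,\qquad y=(x_1,\chi(x_1)x_2).$$

The system is controllable and observable for each $\theta$, since $x_2$ can be adjusted and measured wherever $x_1<0$. Substitution shows that

$$\Psi(x)=\big(x_1,\ \min(x_2,0)+e^{(\tilde\theta-\theta)\alpha(x_1)}\max(x_2,0)\big)$$

solves (10). All parameter values are therefore indistinguishable. For $\tilde\theta\ne\theta$, this unique solution is not differentiable. A search restricted to $C^1$ transformations would wrongly declare $\theta$ globally identifiable.

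## V. Application: Stommel-Box Climate Model

The authors of [1] tested a nonsmooth Stommel-box model numerically, with one sinusoidal input, and conjectured its structural identifiability. We allow arbitrary piecewise constant inputs in $\mathbb R^2$, and we cap the exchange flow at a known level $\bar q>0$, which may be arbitrarily large:

$$\begin{aligned}\dot T&=\theta_1+u_1-T-T\,q(T-V),\\ \dot V&=\theta_2+u_2-\theta_3V-V\,q(T-V),\\ y&=\max(T,T_{\min}),\qquad q(w)=\min(|w|,\bar q).\end{aligned}\tag{11}$$

Here $T$ is temperature, $V$ is salinity and $T_{\min}$ is a known sensor threshold. The cap gives linear growth, so Assumption III.2 holds on $\mathbb R^2$.

Holding the input $v/\tau$ for time $\tau$ moves a state $x$ to $x+v+O(\tau)$, uniformly for bounded $v$. Brouwer's theorem then shows that (11) is controllable.

At a state with $T>\max(T_{\min},0)$ and $0<T-V<\bar q$, the model is smooth. Samples at time $0$ and at a small time $t>0$ give the rows $(1,\,0)$ and $(1+O(t),\,Tt+O(t^2))$, which are independent. By Corollary IV.2, this one calculation establishes local observability everywhere, including on the line $T=V$ and below the sensor threshold.

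The model is also observable. Indistinguishability is a closed relation preserved by inputs, so the short inputs above show that it is preserved by translations. If $(T,V)$ and $(T',V')$ are indistinguishable, translating above the threshold gives $T=T'$. Translate further so that $V=T>\max(T_{\min},0)$. Equality of $\dot y$ then gives $q(V-V')=0$, and so $V=V'$.

Now suppose that $\Psi$ solves (10). Taking $u=\lambda v$, dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\Psi'(x;v)=v$. Thus $\Psi$ is a translation by some $(c_1,c_2)$, and the output forces $c_1=0$. The first state equation gives

$$\theta_1-T\,q(T-V)=\tilde\theta_1-T\,q(T-V-c_2)\qquad\text{for all }T,V.$$

Setting $T=0$ gives $\theta_1=\tilde\theta_1$, and setting $T=V=1$ then gives $c_2=0$. The second equation gives $\theta_2=\tilde\theta_2$ and $\theta_3=\tilde\theta_3$. By Theorem IV.5, the input-output behavior of (11) determines all three parameters and both initial values globally.

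## VI. Concluding Remarks

For L-smooth responses on signed inputs, lexicographic Hankel rank plays the role that Hankel rank plays for linear systems. It is finite exactly when a finite-dimensional realization by L-smooth flows exists, and it is the dimension of the unique canonical one. For controllable systems, it is also the largest L-SERC rank at any state and in any direction. This supplies the negative test sought in [1] for observability of such systems.

Several limitations remain. A positive verdict needs one experiment, but a negative verdict concerns all inputs at the chosen state, and we give no finite stopping rule. We obtain L-smooth reduced equations only on an open dense set, and we do not know whether they exist near every state. Finally, irreversible dynamics call for a different theory. The semiflows $x\mapsto x+t$ and $x\mapsto\max(x-t,0)$ on $[0,\infty)$, with $y=x$, have a forward response of rank one, but their state space has a boundary. It would be interesting to describe the state spaces of all such forward responses of finite rank.

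## Appendix: Proof of Proposition III.5

Step 2 is a form of the homotopy formula for currents [18, §4.1.9]. Step 5 combines Baire's theorem with homogeneity, an idea used in [22] for subsets of Euclidean space. Here there are no ambient coordinates, and Steps 3 and 4 build a countable family of substitutes.

If $r=0$, each function $a\mapsto\psi(xa)$ is unchanged when all durations are shrunk to zero, so $X$ is a point. Assume $r\ge1$. We may also assume that $\mathcal O$ is closed under adding constants.

Call a map $F:X\to\mathbb R^m$ *regular* if $a\mapsto F(xa)$ is L-smooth on every $A_N$, for every $x$. Declare $O\subseteq X$ open if $\{a\in A_N:xa\in O\}$ is open for all $x$ and $N$. Then regular maps and the maps $a\mapsto xa$ are continuous, and each map $x\mapsto xb$ is a homeomorphism. Since $\mathcal O$ separates points, $X$ is Hausdorff.

**Step 1: A disc of maximal rank.** Choose $x$ and an $r$-tuple $Y$ from $\mathcal O$ such that $a\mapsto Y(xa)$ is differentiable with rank $r$ at some point. Choose an affine slice $a(s)$, $s\in\mathbb R^r$, through that point on which the derivative at $s=0$ is the identity. Set

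$$p=xa(0),\qquad c(s)=a(0)^{-1}a(s),\qquad e(s)=pc(s),$$

and normalize $Y(p)=0$. Write $B_\delta$ for the closed ball of radius $\delta$ about $0\in\mathbb R^r$. Fix a small such ball $B$ on which

$$|Y(e(s))-s|\le|s|/2.\tag{12}$$

In particular, $|s|\le2|Y(e(s))|$ on $B$, and $p\notin e(\partial B)$. The map $e$ need not be injective.

**Step 2: The disc is a neighborhood of $p$.** Consider all Lipschitz paths $b:[0,1]\to A_N$, with $N$ arbitrary, such that $b(0)$ acts as the identity and $pb(\tau)\notin e(\partial B)$ for all $\tau$. Let $O$ be the set of their endpoints $pb(1)$. It contains $p$.

To see that $O$ is open, suppose that $x'a_0=pb(1)$ and that $a$ is close to $a_0$. Follow the path $b(\tau)a_0^{-1}a_0$, and then the path $b(1)a_0^{-1}(a_0+\tau(a-a_0))$. Along the second part the state is $x'(a_0+\tau(a-a_0))$, which avoids the closed set $e(\partial B)$. Hence $x'a\in O$.

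We claim that $O\subseteq e(B)$. Suppose that $pb(1)\notin e(B)$ for one of the paths, and put

$$H(\tau,s)=e(s)b(\tau)^{-1},\qquad \Gamma=([0,1]\times\partial B)\cup(\{1\}\times B).$$

The compact set $H(\Gamma)$ does not contain $p$. Since $\mathcal O$ separates points, we can extend $Y$ to a finite tuple $Z=(Y,Y')$ from $\mathcal O$ with $Z(p)\notin Z(H(\Gamma))$.

Choose a smooth function $\chi$ equal to one near $Z(p)$ and to zero near $Z(H(\Gamma))$. Let $\beta$ be a smooth probability density on $\mathbb R^r$ supported close to $0$, and define

$$\omega=\chi(y,y')\,\beta(y)\,dy_1\wedge\cdots\wedge dy_r.$$

If the support of $\beta$ is small enough, (12) has two consequences. First, $\chi(Z(e(s)))=1$ whenever $Y(e(s))$ lies in this support. Second, the straight homotopy to the identity shows that $Y\circ e$ has degree one over this support. Therefore $\int_B(Z\circ e)^*\omega=1$.

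The map $Z\circ H$ is Lipschitz, and its pullback of $\omega$ vanishes on $\Gamma$. Stokes' formula gives

$$\int_{[0,1]\times B}(Z\circ H)^*d\omega=\pm1.$$

But $Z(H(\tau,s))=Z(p\,c(s)b(\tau)^{-1})$ has rank at most $r$ almost everywhere, by hypothesis 3 and Lemma II.1(a). The pullback of the $(r+1)$-form $d\omega$ is thus zero. This contradiction proves the claim.

By (12), for small $\delta$ the compact set $e(B_\delta)$ contains $O\cap\{|Y|<\delta/2\}$. Since $e$ is continuous, the sets $e(B_\delta)$ form a neighborhood base at $p$. Their translates $e(B_\delta)g$ form one at $pg$. So $X$ is locally compact. The action is jointly continuous, because $(s,b)\mapsto e(s)gb$ is continuous.

**Step 3: Almost every value of $Y$ is nondegenerate.** Call $q\in X$ *good* if, for every word $g$ with $pg=q$, the map $s\mapsto Y(e(s)g)$ has a nonzero derivative at $0$ in every nonzero direction.

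By Rademacher's theorem and the area formula, there is a Borel null set $E\subset\mathbb R^r$ such that $Y\circ e$ has an invertible Jacobian at every $\sigma\in B$ with $Y(e(\sigma))\notin E$. We show that every $q\in O$ with $Y(q)\notin E$ is good.

Let $q=pg$ and $v\ne0$. For small $\epsilon>0$, Step 2 gives $e(\epsilon v)g=e(\sigma_\epsilon)$ with $\sigma_\epsilon\in B$. Along some sequence $\epsilon\downarrow0$ we have $\sigma_\epsilon\to\sigma$, and then $e(\sigma)=q$. Far along this sequence,

$$\begin{aligned}\tfrac12\epsilon|v|\le|Y(e(\epsilon v))|&=|Y(e(\sigma_\epsilon)g^{-1})-Y(e(\sigma)g^{-1})|\\&\le C|\sigma_\epsilon-\sigma|\\&\le C'|Y(e(\sigma_\epsilon))-Y(e(\sigma))|=C'|Y(e(\epsilon v)g)-Y(q)|.\end{aligned}$$

The last inequality uses the invertible Jacobian at $\sigma$. The directional derivative exists by hypothesis 2, so it is nonzero.

**Step 4: Averaged outputs.** For every $N$ and every compact box $Q\subset A_N$ with rational vertices, define

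$$F_Q(x)=\int_QY(xb)\,db.$$

When $U$ is discrete, $Q$ lies in one of the copies of $\mathbb R^N$. These maps are regular by (L4). Let $\mathcal F$ be the countable family of maps $X\to\mathbb R^r$ whose components are finite rational linear combinations of components of the $F_Q$.

We claim that for every word $g$ there are $P\in\mathcal F$ and an integer $\ell$, with $B_{1/\ell}\subseteq B$, such that

$$|P(e(s)g)-P(pg)|\ge|s|/\ell\qquad\text{for all }s\in B_{1/\ell}.\tag{13}$$

Let $N$ be the length of $g^{-1}c(s)$, and consider $b\mapsto Y(pgb)$ on the open set $\{b\in A_N:pgb\in O\}$. On the slice $b=g^{-1}c(s)$, with $s$ small, this map is $Y\circ e$, whose derivative at $0$ is the identity. By both parts of Lemma II.1, it has rank $r$ on a set of positive measure. By the coarea formula, almost every point of that set is mapped outside $E$. Hence $pgb$ is good for all $b$ in a set of positive measure.

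Fix a unit vector $v$. The derivative of $s\mapsto Y(e(s)gb)$ at $0$ along $v$ is a locally bounded measurable function of $b$. It is nonzero on the set just found, so its integral over some rational box is nonzero. This integral is continuous in $v$, so finitely many boxes serve for all unit vectors.

Stack the corresponding $F_Q$ into a map $F:X\to\mathbb R^m$. The directional derivative $\Lambda$ of $s\mapsto F(e(s)g)$ at $0$ is Lipschitz and has no zero on the unit sphere.

The matrices $L\in\mathbb R^{r\times m}$ for which $L\Lambda$ has a zero on the sphere form a closed set, and this set is null. To see this, cover the sphere by $O(\delta^{1-r})$ balls of radius $\delta$ centered on it. In a fixed bounded set of matrices, every such $L$ satisfies $|L\Lambda(v)|\le C\delta$ at one of the centers $v$. Each of these conditions defines a set of measure $O(\delta^r)$, so the total measure is $O(\delta)$.

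Choose a rational $L$ outside this closed null set, and let $P=LF$. The expansion (2) gives (13) for large $\ell$.

**Step 5: One chart.** Let $S_{P,\ell}$ be the set of $\sigma\in B$ for which (13) holds with $g=c(\sigma)$. These countably many sets are compact, and by Step 4 they cover $B$. The compact sets $e(S_{P,\ell})$ therefore cover $O$. Since $X$ is locally compact and Hausdorff, one of them contains a nonempty open set $W$. Fix the corresponding $P$ and $\ell$.

We can shrink $W$ so that

$$xc(\sigma)^{-1}\in e(B_{1/\ell})\qquad\text{whenever }x\in W,\ \sigma\in B,\ e(\sigma)\in W.$$

Indeed, fix $w\in W$. The pairs $(x,\sigma)\in W\times B$ for which $xc(\sigma)^{-1}$ is interior to $e(B_{1/\ell})$ form an open set containing the compact set $\{w\}\times e^{-1}(w)$. This open set contains an open product neighborhood $W_1\times V$ of that compact set. Replace $W$ by $W_1\setminus e(B\setminus V)$.

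Given $x_1,x_2\in W$, choose $\sigma\in S_{P,\ell}$ with $e(\sigma)=x_1$. The preceding property and (13) give $s\in B_{1/\ell}$ such that

$$x_1=pc(0)c(\sigma),\qquad x_2=pc(s)c(\sigma),\qquad |s|\le\ell\,|P(x_2)-P(x_1)|.\tag{14}$$

Thus $P$ is injective on $W$.

Let $F$ be regular and let $Q\subset A_N$ be a compact box. The map $(s,\sigma,b)\mapsto F(pc(s)c(\sigma)b)$ is Lipschitz on $B\times B\times Q$. So (14) gives

$$|F(x_2b_2)-F(x_1b_1)|\le C\big(|P(x_2)-P(x_1)|+|b_2-b_1|\big)\tag{15}$$

for all $x_1,x_2\in W$ and $b_1,b_2\in Q$.

Now let $x=pg\in W$, and put $\Phi(s)=P(e(s)g)$. This map is L-smooth. Taking $F=Y$ and $b_1=b_2=g^{-1}$ in (15), we get, for small $s$ and $s'$,

$$|Y(e(s))-Y(e(s'))|\le C|\Phi(s)-\Phi(s')|.$$

Rescaling at $0$ yields $|v-v'|\le C|\Phi'(0;v)-\Phi'(0;v')|$, so $\Phi'(0;\cdot)$ is bi-Lipschitz. By Lemma II.2(a), $P$ maps each neighborhood of $x$ onto a neighborhood of $P(x)$. Hence $P|_W$ is a homeomorphism onto an open subset of $\mathbb R^r$.

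**Step 6: The atlas.** For a regular map $F$, define

$$G(z,b)=F\big((P|_W)^{-1}(z)\,b\big),\qquad z\in P(W),\ b\in A_N.$$

It is locally Lipschitz by (15). For $x=pg\in W$, its composition with $(s,b)\mapsto(\Phi(s),b)$ is the L-smooth map $F(e(s)gb)$. Lemma II.2(b) shows that $G$ is L-smooth at $(P(x),b)$, and hence everywhere.

For each word $g$, take $x\mapsto P(xg^{-1})$ as a chart on $Wg$. These charts cover $X$ by transitivity. With $F=P$, the choice $b=g\tilde g^{-1}$ shows that the transition maps are L-smooth. The choice $b=g\,(t,u)\,\tilde g^{-1}$ shows that the action is L-smooth. With $F\in\mathcal O$ and $b=g$, we see that the members of $\mathcal O$ are L-smooth.

Finally, $X$ is a continuous image of $A$, which is a countable union of compact sets. Countably many charts therefore cover $X$, and $X$ is second countable. ∎
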